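\documentclass[11pt,reqno]{amsart}
\usepackage{geometry,amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Ep}{\mathrm E}
\renewcommand{\Pr}{\mathrm P}
\newcommand{\MM}{\mathbb M}
\newcommand{\TT}{\mathcal T}
\newcommand{\bl}{\mathbf l}
\newcommand{\bh}{\mathbf h}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Efficient high-dimensional GMM]{Efficient High-Dimensional GMM without Sparse Optimal Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study optimal weighting in nonlinear GMM with $p$ parameters, $m$ moments and $n$ observations, where $p$ and $m$ may be much larger than $n$ and the parameter has sparsity $s$. Let $L=\log(mn)$. Belloni, Chernozhukov, Chetverikov, Hansen and Kato obtained the classical efficient variance when the optimal weights are sparse and $s^3L^2=o(n)$. Under spectral regularity and identification conditions, we construct an estimator that is asymptotically linear when $s^2L^2=o(n)$, whether or not the optimal weights are sparse. Its variance is a max--min of classical GMM variances, the maximum being over sets of about $s^2L$ parameters and the minimum over sets of almost $n/L$ moments. This quantity can lie above or below the classical variance, and we show that it is a local minimax bound. When the optimal weights are $k$-sparse, the estimator has the classical influence function with sup-norm remainder of order $(s+\sqrt k)L/\sqrt n$, and no estimator has a remainder of smaller order.
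\end{abstract}
\maketitle

\tableofcontents

\section{Introduction}

How precisely can a coefficient be estimated from more moment conditions than observations, when the nuisance parameters also outnumber the observations? Let $X_1,\dots,X_n$ be independent copies of $X$, and let $\theta_0\in\R^p$ solve $\Ep g(X,\theta_0)=0$ for a score $g$ with values in $\R^m$, $m\ge p$. Write $G$ for the Jacobian of the moments and $\Omega$ for their covariance at $\theta_0$, and put
$$
\gamma_0=G'\Omega^{-1},\qquad \mu_0=(G'\Omega^{-1}G)^{-1},\qquad L=\log(mn).
$$
In fixed dimension the answer is the variance matrix $\mu_0$ \cite{H82,C87}. The main inference theorem of Belloni, Chernozhukov, Chetverikov, Hansen and Kato \cite[Theorem 3.4]{BCCHK} attains this variance in high dimensions. If $\theta_0$ and all rows of $\gamma_0$ and $\mu_0$ have sparsity $s$ and bounded $\ell_1$ norms, their debiased regularized GMM estimator satisfies
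\begin{equation}\label{eq:classical}
\sqrt n(\check\theta-\theta_0)=-\frac1{\sqrt n}\sum_{i=1}^n\mu_0\gamma_0\,g(X_i,\theta_0)+r,
\end{equation}
with $\|r\|_\infty$ of order $s^{3/2}L/\sqrt n$ for the best admissible penalty. We find the best possible order of this remainder. We then remove the assumptions on $\gamma_0$ and $\mu_0$ and identify the variance that takes the place of $\mu_0$. Our regularity conditions concern linear combinations of the scores, while those of \cite{BCCHK} concern single scores; Remark \ref{rem:compare} compares the two.

\subsection{Linear Representation with Many Parameters and Moments}
The $j$th row $a_{0j}$ of $\mu_0\gamma_0$ minimizes $a'\Omega a$ subject to $G'a=e_j$, and the $j$th row $\mu_{0j}$ of $\mu_0$ is the Lagrange multiplier. Thus $z_{0j}=(a_{0j},\mu_{0j})$ solves
\begin{equation}\label{eq:kkt}
Hz=b_j,\qquad H=\begin{pmatrix}\Omega&-G\\ G'&0\end{pmatrix},\qquad b_j=\begin{pmatrix}0\\ e_j\end{pmatrix}.
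\end{equation}
In the first part of the paper we construct an estimator that is asymptotically linear whenever some sparse vector solves \eqref{eq:kkt} up to a thinly spread residual. The residual need not be small in the $\ell_2$ norm, and the sparse vector need not be near $z_{0j}$.

If the $z_{0j}$ are themselves $k$-sparse, we obtain \eqref{eq:classical} with
\begin{equation}\label{eq:rate}
\|r\|_\infty\lesssim_P\frac{(s+\sqrt k)L}{\sqrt n},
\end{equation}
and we prove that neither term can be reduced. The sparsity assumptions of \cite{BCCHK} give $k\le s^2+s$, so \eqref{eq:rate} replaces $s^{3/2}$ by $s$. The usual product-rate bound for cross-fitted estimators \cite{DML} has $\sqrt{sk}$ in place of $\sqrt k$, which for $k=s^2$ is $s^{3/2}$ again.

\subsection{Efficiency with Many Parameters and Moments}
In the second part we assume no sparsity of $\gamma_0$ or $\mu_0$. For a set $J$ of moments and a set $S$ of parameters, let
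$$
V_j(J,S)=\inf\{a'\Omega a:\ \supp(a)\subset J,\ (G'a-e_j)_S=0\},\qquad\inf\emptyset=\infty.
$$
If $j\in S$ and $G_{JS}$ has full column rank, then $V_j(J,S)=[(G_{JS}'\Omega_{JJ}^{-1}G_{JS})^{-1}]_{jj}$. This is the classical variance when only the moments in $J$ are used and only the parameters in $S$ are unknown. For a pair of integers $\bl=(l_1,l_2)$, define
\begin{equation}\label{eq:maxmin}
\bar V_j(\bl)=\max_{|S|\le l_2}\ \min_{|J|\le l_1}V_j(J,S).
\end{equation}

The key fact is that in \emph{every} model satisfying our conditions, \eqref{eq:kkt} has a sparse solution with a thinly spread residual at all but a bounded number of dyadic sparsity levels. It follows that, if $sL=o(\sqrt n)$, each coordinate of our estimator is asymptotically linear with variance $\bar V_j(\bl)$. Here $l_1$ and $l_2$ may be taken within arbitrarily slowly diverging factors of $n/L$ and $s^2L$. We also show that $\bar V_j(\bl)$ is a local minimax bound. Two examples show how it departs from $\mu_0$. In both, $\iota$ is the unit vector with first entry zero and all other entries equal and positive.

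\begin{example}[Information Spread over Many Moments]
Let $p=1$, $\Omega=I_m$ and $G=e_1+\iota$, with $m\gg n$. The classical variance is $1/2$, whereas $\bar V_1(\bl)=\{1+(l_1-1)/(m-1)\}^{-1}\to1$. Half of the classical information sits in moments that are too weak to be selected.\qed
\end{example}

\begin{example}[Confounding Spread over Many Parameters]\label{ex:below}
Let $m=p\gg n$, $\Omega=I_p$ and $G=I_p+e_1\iota'$. The classical variance for the first coordinate is $2$, whereas $\bar V_1(\bl)=1+(l_2-1)/(p-1)\to1$ for $l_2\le l_1$. A sparse parameter cannot move far along $\iota$, so orthogonalizing against that direction only adds variance.\qed
\end{example}

\noindent{\bf Notation.} We put $\lambda=\sqrt{L/n}$ and $[p]=\{1,\dots,p\}$. Rows of matrices are treated as column vectors, $\|\cdot\|$ is the operator norm, and $\|\cdot\|_{\psi_1}$ is the sub-exponential norm. A vector is $h$-sparse if it has at most $h$ nonzero entries. For a positive integer $h$, the map $\TT_h$ keeps the $h$ entries of largest absolute value, breaking ties by index, and sets the others to zero. We write $\|x\|_{(h)}=\|\TT_hx\|_2$. For $z=(a,\mu)\in\R^m\times\R^p$ and a pair $\bh=(h_1,h_2)$, these notions apply block by block: $z$ is $\bh$-sparse if $a$ is $h_1$-sparse and $\mu$ is $h_2$-sparse, $\TT_\bh z=(\TT_{h_1}a,\TT_{h_2}\mu)$, and $\|z\|_{(\bh)}=\|\TT_\bh z\|_2$. Integers and pairs are both called \emph{levels}. For any level $h$, $\|\cdot\|_{(h)}$ is a norm, and $|x'y|\le\|x\|_2\|y\|_{(h)}$ whenever $x$ is $h$-sparse.

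\section{Linear Representation with Many Parameters and Moments}\label{sec:linear}

\subsection{Setting}
Let $n$ be a multiple of four, and let $g(x,\theta)$ be continuously differentiable in $\theta$ with Jacobian $G(x,\theta)$. Put
$$
H(x,\theta)=\begin{pmatrix}g(x,\theta)g(x,\theta)'&-G(x,\theta)\\ G(x,\theta)'&0\end{pmatrix}.
$$
We write $g(\theta)$, $G(\theta)$ and $H(\theta)$ for the expectations over $X$, so that $G=G(\theta_0)$ and $H=H(\theta_0)$. Fix $B\ge1$ and $\delta_n\in(0,1)$, and let $\mathcal N=\{\theta:\|\theta-\theta_0\|_2\le1/B\}$.

\medskip\noindent{\bf Condition R.} \emph{We have $\|\Omega^{-1}\|\le B$ and, for all $\theta\in\mathcal N$ and all unit vectors $u,v$,}
$$
\Ep(u'g(X,\theta))^4\le B^4,\qquad \Ep(u'G(X,\theta)v)^2\le B^2,\qquad\|G(\theta)-G\|\le B\|\theta-\theta_0\|_2.
$$

Consider the nonlinear IV score $g=Zf(Y,W'\theta)$, where $f$ has bounded first and second derivatives in its second argument. By H\"older's inequality, the displayed bounds hold if $u'Z$, $v'W$ and $f(Y,W'\theta_0)$ have bounded eighth moments. Linear IV and logistic regression are special cases.

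\medskip\noindent{\bf Condition I$(\bar l)$.} \emph{For every nonempty $S\subset[p]$ with $|S|\le\bar l$ there is $J\subset[m]$ with $|J|\le B|S|$ such that $\|G_{JS}x\|_2\ge\|x\|_2/B$ for all $x$.}
\medskip

This is a slightly relaxed form of the lower bound on sparse singular values used in \cite[Section 3.1]{BCCHK}. Every small group of parameters must be identified by a comparable number of moments. The condition allows $G$ and $\mu_0$ to be dense. For instance, it holds with $J=S$ for every $\bar l$ if $G$ or $-G$ is symmetric with eigenvalues at least $1/B$.

\medskip\noindent{\bf Condition P.} \emph{For some $s\ge1$, a pilot estimator $\tilde\theta$ computed from $n/4$ observations satisfies $\|\tilde\theta-\theta_0\|_1\le Bs\lambda$ and $\|\tilde\theta-\theta_0\|_2\le B\sqrt s\lambda$ with probability at least $1-\delta_n$.}
\medskip

These are the rates of the regularized GMM estimator \cite[Theorem 3.2]{BCCHK}, and the sparsity of $\theta_0$ enters only through them. The last condition is needed only for bounds that hold for all coordinates at once. It involves a tuning parameter $l_1$ introduced below.

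\medskip\noindent{\bf Condition T.} \emph{One of the following holds.}
\begin{itemize}
\item[T.1] \emph{For all $\theta\in\mathcal N$ and unit $u,v$, $\|u'g(X,\theta_0)\|_{\psi_1}\vee\|u'G(X,\theta)v\|_{\psi_1}\le B$.}
\item[T.2] \emph{With probability at least $1-\delta_n/n$, all entries of $g(X,\theta_0)$ and of $G(X,\theta)$, $\theta\in\mathcal N$, are at most $B\sqrt{n/(l_1L)}$ in absolute value.}
\end{itemize}

\subsection{Construction of the Estimator}
The tuning parameters are a level $\bl=(l_1,l_2)$ and a step size $\eta\in(0,D^{-2}]$, where $D=D(B)$ is the constant of Lemma \ref{lem:regular}. We set
$$
\rho_0=1-\frac{\eta}{8D^2},\qquad\kappa=\frac{(1-\rho_0)^2}2 .
$$
From now on $c$ and $C$ denote positive constants depending only on $B$ and $\eta$.

For a vector-valued function $f$ and an integer $t\ge1$, let $\MM_t[f(X)]$ be the following estimate of $\Ep f(X)$. Take $\lfloor n/(32t^2)\rfloor$ unused observations from the second quarter of the sample. Divide them into $\lceil24L\rceil$ groups of the largest possible equal size, and return the coordinatewise median of the group averages. Within the run for one $j$, every occurrence of $\MM_t$ takes a new block. The same blocks are reused for all $j$.

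\medskip\noindent{\bf Algorithm for Calibrated GMM.}

\noindent\emph{Step 1.} Compute $\tilde\theta$ from the first quarter of the sample. Carry out Steps 2--4 for each $j\in[p]$.

\noindent\emph{Step 2.} Let $T_1=\lceil(n/(l_1L))^{1/4}\rceil$. Start from $z=0$ and, for $t=T_1,T_1-1,\dots,1$, set
$$
u=\TT_{2\bl}\big(\MM_t[H(X,\tilde\theta)z]-b_j\big),\qquad
z\leftarrow\TT_\bl\big(z-\eta\,\MM_t[H(X,\tilde\theta)'u]\big).
$$
Let $\tilde a_j$ be the first block of the final $z$.

\noindent\emph{Step 3.} Let $T_2=\lceil\sqrt{l_2}\rceil$, $h_t=\lceil l_2/t^2\rceil$ and $y_1=e_j-\MM_1[G(X,\tilde\theta)'\tilde a_j]$. For $t=1,\dots,T_2$, set
$$
v_t=\TT_{h_t}y_t,\qquad d_t=\eta\,\TT_{h_t}\MM_t[G(X,\tilde\theta)v_t],\qquad y_{t+1}=v_t-\MM_t[G(X,\tilde\theta)'d_t].
$$
Let $\hat a_j=\tilde a_j+\sum_{t\le T_2}d_t$.

\noindent\emph{Step 4.} Compute $\hat\theta_j=\tilde\theta_j-(2/n)\sum_{i>n/2}\hat a_j'g(X_i,\tilde\theta)$.

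\noindent\emph{Step 5.} Repeat with the two halves of the sample exchanged. Let $\check\theta$ be the average of the two vectors $\hat\theta$.
\medskip

The blocks fit into the second quarter because $(1+4\sum_tt^{-2})/32<1/4$. Steps 2 and 3 need only matrix--vector products and sorting.

Step 2 estimates the weights with some $\ell_2$ error $\eps$. Used directly, they would give only the bound $\eps\sqrt s\lambda$ on the bias. Step 3 moves the weights by $O(\eps)$, which hardly affects the variance, and makes every entry of the \emph{population} residual $G(\tilde\theta)'\hat a_j-e_j$ of order $\eps/\sqrt{l_2}$. The bound on the bias then falls to $\eps s\lambda/\sqrt{l_2}$.

\subsection{Analysis of the Estimator}

\begin{theorem}[Linear Representation]\label{thm:linear}
Assume Conditions R, I$(2l_2)$ and P, and let $s\vee l_2\le l_1\le cn/L$ for a sufficiently small $c$. For each $j$, let $z_j^*=(a_j^*,\mu_j^*)$ be any nonrandom $\kappa\bl$-sparse vector with
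$$
\nu_j:=\|Hz_j^*-b_j\|_{(2\bl)}\le1 .
$$
Put $\eps_j=\nu_j+\sqrt{l_1L/n}$, and define $r_j$ by
\begin{equation}\label{eq:expansion}
\sqrt n(\check\theta_j-\theta_{0j})=-\frac1{\sqrt n}\sum_{i=1}^na_j^{*\prime}g(X_i,\theta_0)+r_j .
\end{equation}
\begin{itemize}
\item[(i)] For each $j$ and $x\ge1$, $|r_j|\le C\eps_j(x+s\sqrt{L/l_2})$ with probability at least $1-x^{-2}-2\delta_n-2/n$.
\item[(ii)] Under Condition T, with probability at least $1-3\delta_n-3/n$,
$$
|r_j|\le C\eps_j\big(\sqrt L+s\sqrt{L/l_2}\big)\qquad\text{for all }j\in[p].
$$
\end{itemize}
\end{theorem}

\begin{corollary}[Sparse Optimal Weights]\label{cor:sparse}
Let $G$ have full column rank. Suppose that for each $j$ there is a vector $z_j^*$ with at most $k$ nonzero entries such that $\|z_{0j}-z_j^*\|_2\le B\sqrt k\lambda$ and $\|z_{0j}-z_j^*\|_1\le Bk\lambda$. Take $l_1=l_2=l$ with $s\vee(k/\kappa)\le l\le cn/L$, and assume Conditions R, I$(2l)$ and P with $\delta_n\to0$. Then the remainder in \eqref{eq:classical} satisfies $|r_j|\lesssim_P(sL+\sqrt{lL})/\sqrt n$ for each $j$. Under Condition T,
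$$
\|r\|_\infty\le C(s+\sqrt l)L/\sqrt n\quad\text{with probability at least }1-3\delta_n-3/n.
$$
The smallest admissible $l$ gives \eqref{eq:rate}.
\end{corollary}

Thus a single coordinate has the classical efficient representation when $sL=o(\sqrt n)$ and $kL=o(n)$. The requirement $\|r\|_\infty=o_P(L^{-1/2})$ of the many approximate means framework in \cite[Section 2]{BCCHK} is met when $(s+\sqrt k)L^{3/2}=o(\sqrt n)$. Unlike the penalty in \cite[Theorem 3.4]{BCCHK}, the level need not be matched to $s$: any admissible $l=o(n/L^3)$ gives this conclusion.

\begin{remark}[Comparison of Conditions]\label{rem:compare}
Conditions R and T do not follow from the coordinatewise conditions of \cite[Theorem 3.4]{BCCHK}, which are designed to be combined with $\ell_1$ bounds on the weights. In turn, we use neither those $\ell_1$ bounds nor an index structure of the score. Given Condition R, the other assumptions of Corollary \ref{cor:sparse} hold in the setting of that theorem, after enlarging $B$.

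Indeed, Condition P is the first step of its proof. If the rows of $\gamma_0$ and $\mu_0$ are $s$-sparse, then $z_{0j}$ has at most $k=s^2+s$ nonzero entries. The same $k$ works if these rows have bounded $\ell_1$ norms and are within $O(s\lambda)$ of $s$-sparse vectors in $\ell_1$. Finally, suppose their $\ell_1$ norms are at most $K$, and put $A=\mu_0\gamma_0$. The rows of $A$ have $\ell_1$ norms at most $K^2$, and $\|A\|^2\le B\|A\Omega A'\|=B\|\mu_0\|\le BK$. Given $S$, let $J$ index the columns of $A_{S\cdot}$ whose $\ell_1$ norm exceeds $(2BK)^{-2}$. Then $|J|\le4B^2K^4|S|$, and $\|A_{SJ^c}\|\le1/(2B)$ by Schur's test. Since $AG=I$ and $\|G\|\le B$, we get $\|G_{JS}x\|_2\ge\|x\|_2/(2\sqrt{BK})$. Hence Condition I holds for every $\bar l$.\qed
\end{remark}

The next theorem shows that both bounds of Corollary \ref{cor:sparse} have the right order.

\begin{theorem}[Lower Bound on the Remainder]\label{thm:remainder}
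There are universal constants $B$, $n_0$ and $c_*>0$ with the following property. Let $n\ge n_0$, $p\ge n^2$, $m=p^4$, and let $2\le s\le\sqrt n/L$ and $3\le k\le n/L$ be integers. There exist a score $g$ and a class $\mathcal P$ of laws satisfying Conditions R, I$(p)$, P and T.1, with $s$-sparse $\theta_0$ and $k$-sparse $z_{0j}$, such that for every estimator the remainder in \eqref{eq:classical} obeys
$$
\sup_{P\in\mathcal P}P\Big(|r_1|\ge c_*\frac{sL+\sqrt{kL}}{\sqrt n}\Big)\ge\frac13,\qquad
\sup_{P\in\mathcal P}P\Big(\|r\|_\infty\ge c_*\frac{(s+\sqrt k)L}{\sqrt n}\Big)\ge\frac13 .
$$
\end{theorem}

\section{Efficiency with Many Parameters and Moments}\label{sec:efficiency}

\subsection{Sparse Approximate Solutions}
We now drop all assumptions on $\gamma_0$ and $\mu_0$. Fix a coordinate $j$ and define
$$
\nu_j(\bl)=\min\big\{\|Hz-b_j\|_{(2\bl)}:\ z\text{ is }\kappa\bl\text{-sparse}\big\}\in[0,1].
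$$
In this section $z_j^*=(a_j^*,\mu_j^*)$ is a minimizer. The residual is tested on more coordinates than $z$ may use, so $\nu_j(\bl)$ need not be small at a given level. However, it can be large only rarely.

\begin{theorem}[Almost Every Level Is Good]\label{thm:levels}
Let $\bl^0=(l_1^0,l_2^0)$ with $l_2^0\le l_1^0$, let $N\ge1$, and assume Conditions R and I$(2^{N+1}l_2^0)$. For every $\eps\in(0,1)$,
$$
\#\{q\in[N]:\ \nu_j(2^q\bl^0)>\eps\}\le(2/\eps)^C .
$$
\end{theorem}

The bound does not depend on $m$, $p$ or $N$. At a good level, the variance of the leading term of \eqref{eq:expansion} is close to \eqref{eq:maxmin}.

\begin{proposition}[Max--Min Form of the Variance]\label{prop:variance}
Assume Conditions R and I$(2l_2)$, and let $2Bl_2\le l_1$. Then $B^{-3}\le\bar V_j(\bl)\le C$ and
$$
|a_j^{*\prime}\Omega a_j^*-\bar V_j(\bl)|\le C\nu_j(\bl).
$$
\end{proposition}

\subsection{Inference without Sparse Weights}
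Suppose that $sL=o(\sqrt n)$. Then we can choose integers with
\begin{equation}\label{eq:tuning}
l_2^0\ge s^2L,\qquad l_1^0\ge2Bl_2^0,\qquad N\to\infty,\qquad 2^Nl_1^0=o(n/L).
\end{equation}
Draw $q$ uniformly from $[N]$, independently of the data, and run the algorithm at level $\bl=2^q\bl^0$. Let $\hat V_j$ be the average of $(\hat a_j'g(X_i,\tilde\theta))^2$ over all $i\in[n]$, where $(\hat a_j,\tilde\theta)$ comes from the half that does not contain $X_i$.

\begin{theorem}[Asymptotic Linearity for General Weights]\label{thm:general}
Assume \eqref{eq:tuning} and Conditions R, I$(2^{N+1}l_2^0)$ and P with $\delta_n\to0$. Then \eqref{eq:expansion} holds with $r_j=o_P(1)$, and
$$
\frac{\sqrt n(\check\theta_j-\theta_{0j})}{\bar V_j(\bl)^{1/2}}\leadsto N(0,1),\qquad\frac{\hat V_j}{\bar V_j(\bl)}\to_P1 .
$$
\end{theorem}

The model and the index $j$ may change with $n$, so the resulting confidence intervals are valid uniformly over models that satisfy the conditions.

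\subsection{The Efficiency Bound}
For $\varrho>0$, say that a matrix $\bar G$ is \emph{$\varrho$-close} to $G$ if every submatrix of $\bar G-G$ with at most $2l_1$ rows has operator norm at most $\varrho$. Let
$$
\Theta_n(s)=\{\theta:\ \|\theta\|_1\le s\lambda,\ \|\theta\|_2\le\sqrt s\lambda\}.
$$
On this set of approximately sparse parameters, Condition P holds with $\tilde\theta=0$.

\begin{theorem}[Local Minimax Bound]\label{thm:lam}
Let $(G,\Omega)$ come from models satisfying Conditions R and I$(2l_2)$. Suppose that $2Bl_2\le l_1$, $\nu_j(\bl)\to0$ and $l_2=o(s^2L)$. For all large $n$ there is a matrix $\bar G$, $C\nu_j(\bl)$-close to $G$, with the following properties. The model
$$
g(X,\theta)=\bar G\theta-X,\qquad X\sim N(\bar G\theta_0,\Omega),
$$
satisfies Conditions R and I$(2l_2)$ with a constant $B'$ depending only on $B$. In this model, for every sequence of estimators $\hat\vartheta$ and every $x>0$,
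$$
\liminf_{n\to\infty}\sup_{\theta_0\in\Theta_n(s)}\Pr_{\theta_0}\Big(\sqrt n|\hat\vartheta-\theta_{0j}|>x\bar V_j(\bl)^{1/2}\Big)\ge2(1-\Phi(x)).
$$
\end{theorem}

\begin{remark}[How the Two Bounds Meet]
Replacing $G$ by a $\varrho$-close matrix changes $\|Hz_j^*-b_j\|_{(2\bl)}$ by at most $\varrho\|z_j^*\|_2$. Choose $\eta$ and $\kappa$ for the constant $B'$, let $l_1=o(n/L)$, and let $\varrho\to0$ with $\varrho\ge C\eps_j$. By Theorem \ref{thm:linear}, our estimator has asymptotic variance $\bar V_j(\bl)$ uniformly over all models that satisfy the conditions with constant $B'$, have covariance $\Omega$, and have a $\varrho$-close Jacobian, provided $\varrho s\sqrt{L/l_2}\to0$ and $s\le l_1$. By Theorem \ref{thm:lam}, no estimator does better over this class if also $s\sqrt{L/l_2}\to\infty$. At a good level these requirements are compatible. Taking $l_2^0=\lceil s^2L\rceil$ in \eqref{eq:tuning}, we can meet them in every model by enlarging $s$ by a factor that diverges as slowly as we wish.\qed
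\end{remark}

\begin{remark}[Size of the Neighborhood]
Theorem \ref{thm:lam} is a minimax statement over a neighborhood of $G$, not a pointwise bound at $G$. It is most informative when $l_1$ is near $n/L$ and $m\gg n$. The second family in the proof of Theorem \ref{thm:remainder}, with $k\asymp n/L$, explains why such neighborhoods are needed. Its Jacobians are $o(1)$-close to that of a null model, and its classical variances are smaller by a constant factor. Yet no test can tell this family from the null model.\qed
\end{remark}

\section{Bibliographical Notes and Open Problems}

The model, the pilot and the one-step correction are those of \cite{BCCHK}. Other work on inference from high-dimensional moment conditions includes \cite{NNLL18,GLT20,CK18,CCTW21}, where the projection or inverse matrix used for debiasing is assumed to be sparse or approximately sparse. For example, Caner and Kock \cite{CK18} treat linear GMM with diagonal weighting, and their conditions require $s^2\log m=o(\sqrt n)$. For fixed $p$, the split-sample IV estimator of \cite{BCCH12} is efficient when $k\log m=o(n)$. Corollary \ref{cor:sparse} shows that this range of $k$ survives nonlinearity and a high-dimensional parameter. Newey and Windmeijer \cite{NW09} study information spread over many weak moments when $m$ is smaller than $n$.

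In linear regression, Javanmard and Montanari \cite{JM14} obtain valid inference without a sparse precision matrix, and Cai and Guo \cite{CG17} show that the threshold $s\asymp\sqrt n/\log p$ is sharp. The product-rate condition has been relaxed for regression coefficients and treatment effects in \cite{BCNZ19,LWW23}; see also \cite{CST26} for a second-order correction. Calibrating an initial nuisance estimate to satisfy sup-norm balance is an idea from this literature, notably \cite{LWW23}. The balance in \cite{JM14,LWW23} is imposed in the sample, and a conditional mean restriction prevents it from creating bias. No such restriction is available under unconditional moment conditions, which is why Step 3 establishes balance in the population.

The closest earlier results on efficiency are those of Jankov\'a and van de Geer \cite{JvdG18} and van de Geer \cite{vdG19}. The latter shows that, in linear regression, a sparse surrogate for a dense column of the precision matrix can reduce the variance of the debiased Lasso, and gives matching lower bounds. Example \ref{ex:below} is the same phenomenon. The contributions here are the treatment of over-identified nonlinear models, the formula \eqref{eq:maxmin}, the proof that a suitable surrogate exists in every model at almost every level, and the sharp remainder \eqref{eq:rate}.

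Several tools are borrowed. Step 2 is a variant of iterative hard thresholding \cite{BD09} with the enlarged sparsity level of \cite{JTK14}. Step 3 resembles the residual iterations with coarsening of \cite{CDD02}. Medians of means are surveyed in \cite{LM19}, and cross-fitting is used as in \cite{DML}. The proof of Theorem \ref{thm:levels} pigeonholes energy over scales, as is done for regularity lemmas \cite{T07}. The first family in the proof of Theorem \ref{thm:remainder} adapts the lower bound for quadratic functionals of sparse vectors \cite{CCT17}.

Three questions remain open. We have not determined the efficiency bound at the exceptional levels of Theorem \ref{thm:levels}. Those levels depend on $j$, so for general weights our efficiency result concerns one coordinate at a time. It would also be useful to choose the level and the step size from the data.

\appendix

\section{Fundamental Tools}

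\subsection{Tool Set 1: Deviation Inequalities}

\begin{lemma}[Median of Means]\label{lem:mom}
Let $f$ have at most $2m$ coordinates, each with variance at most $\sigma^2$, and let $t\lambda$ be below a sufficiently small universal constant. Then $\|\MM_t[f(X)]-\Ep f(X)\|_\infty\le C\sigma t\lambda$ with probability at least $1-2m(mn)^{-3}$.
\end{lemma}
\begin{proof}
Each group has at least $c/(t\lambda)^2$ members. By Chebyshev's inequality, a given coordinate of a group average errs by more than $C\sigma t\lambda$ with probability at most $1/4$. By Hoeffding's inequality, at least half of the groups do so with probability at most $e^{-24L/8}=(mn)^{-3}$. Take a union bound over coordinates.
\end{proof}

\begin{lemma}[Bernstein's Inequality]\label{lem:bernstein}
For a real function $f$ and $x\ge1$, with probability at least $1-2e^{-x}$,
$$
\Big|n^{-1/2}\sum_{i=1}^n(f(X_i)-\Ep f(X))\Big|\le C(\sigma\sqrt x+bx/\sqrt n),
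$$
where either $\sigma=b=\|f(X)\|_{\psi_1}$, or $\sigma^2=\Ep f(X)^2$ and $b=\sup|f|$.
\end{lemma}
\begin{proof}
See \cite[Theorems 2.8.1 and 2.8.4]{V18}.
\end{proof}

\subsection{Tool Set 2: Thresholded Gradient Steps}
Call a matrix $M$ \emph{$(D,h)$-regular} if $\|M\|\le D$ and $\|Mx\|_{(h)}\ge\|x\|_2/D$ for all $h$-sparse $x$.

\begin{lemma}\label{lem:regular}
Assume Conditions R and I$(\bar l)$. There is $D\ge B$, depending only on $B$, such that the following hold whenever $\|\theta-\theta_0\|_2\le1/D$.
\begin{itemize}
\item[(i)] $\|H(\theta)-H\|\le D\|\theta-\theta_0\|_2$, and $\Ep(u'H(X,\theta)v)^2\le D^2$ for unit $u,v$.
\item[(ii)] $G(\theta)$ is $(D,h)$-regular for $h\le\bar l$.
\item[(iii)] $H(\theta)$ and $H(\theta)'$ are $(D,\bh)$-regular if $h_2\le h_1\wedge\bar l$.
\end{itemize}
\end{lemma}
\begin{proof}
For $\theta\in\mathcal N$ and unit $u$, integration along a segment shows that $u'(g(X,\theta)-g(X,\theta_0))$ has $L^2$ norm at most $B\|\theta-\theta_0\|_2$. So the upper left block of $H(\theta)-H$ has norm at most $2B^2\|\theta-\theta_0\|_2$. With Condition R, this gives (i) with constant $3B^2$.

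If $x$ is $h$-sparse, Condition I provides at most $Bh$ entries of $Gx$ whose squares sum to at least $\|x\|_2^2/B^2$. Keeping the largest $h$ gives $\|Gx\|_{(h)}\ge B^{-3/2}\|x\|_2$. Next, let $z=(a,\mu)$ be an $\bh$-sparse unit vector, and put $\beta=\|Hz\|_{(\bh)}$. Then
$$
\|a\|_2^2/B\le a'\Omega a=z'Hz\le\beta,\qquad
B^{-3/2}\|\mu\|_2\le\|G\mu\|_{(h_1)}\le\beta+B^2\|a\|_2 .
$$
Since $\|a\|_2+\|\mu\|_2\ge1$, $\beta$ is bounded below in terms of $B$. The same argument applies to $H'$, which is $H$ with $G$ replaced by $-G$. Thus (ii) and (iii) hold at $\theta_0$ with some $D_0\ge3B^2$. Take $D=2D_0^2$. Moving to $\theta$ then changes each matrix by at most $1/(2D_0)$ in norm, and the claims follow.
\end{proof}

\begin{lemma}[One Step]\label{lem:step}
Let $M$ be $(D,h)$-regular, let $x$ be $h$-sparse, and let $u=\TT_h(Mx+\xi)$. Then
$$
\|x-\eta M'u\|_2\le\rho_0\|x\|_2+2\|\xi\|_{(h)} .
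$$
\end{lemma}
\begin{proof}
Put $y=Mx$, and let $J$ be the set retained by $\TT_h$, so that $u=y_J+\xi_J$. Since $\eta D^2\le1$,
$$
\|x-\eta M'y_J\|_2^2=\|x\|_2^2-2\eta\|y_J\|_2^2+\eta^2\|M'y_J\|_2^2\le\|x\|_2^2-\eta\|y_J\|_2^2 .
$$
Also $\|y_J\|_2\ge\|y+\xi\|_{(h)}-\|\xi\|_{(h)}\ge\|x\|_2/D-2\|\xi\|_{(h)}$. If $\|\xi\|_{(h)}\le\|x\|_2/(4D)$, it follows that $\|x-\eta M'y_J\|_2\le\rho_0\|x\|_2$. Otherwise $\|x-\eta M'y_J\|_2\le\|x\|_2\le\rho_0\|x\|_2+\|\xi\|_{(h)}$. In both cases, add $\eta\|M'\xi_J\|_2\le\|\xi\|_{(h)}$.
\end{proof}

\begin{lemma}[Hard Thresholding]\label{lem:threshold}
If $z^*$ is $\kappa\bl$-sparse, then $\|\TT_\bl x-z^*\|_2\le(1+\sqrt{2\kappa})\|x-z^*\|_{(2\bl)}$ for all $x$.
\end{lemma}
\begin{proof}
It suffices to treat one block, with level $l$ smaller than its dimension. Let $K$ be the retained set and $S=\supp(z^*)$. Then $|S\setminus K|\le\kappa l$ and $|K\setminus S|\ge l/2$. Entries of $x$ in $K$ are at least as large as those outside, so $\|x_{S\setminus K}\|_2^2\le2\kappa\|(x-z^*)_{K\setminus S}\|_2^2$. Now use $\TT_lx-z^*=(x-z^*)_{K\cup S}-x_{S\setminus K}$ and $|K\cup S|\le2l$.
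\end{proof}

\section{Proofs for Section \ref{sec:linear}}

\noindent{\bf Proof of Theorem \ref{thm:linear}.}
Put $\omega=\sqrt{l_1}\lambda$, which is as small as we please by the choice of $c$. We analyze one fold and write $\Delta=\tilde\theta-\theta_0$, $\tilde G=G(\tilde\theta)$ and $\tilde H=H(\tilde\theta)$.

Each use of $\MM_t$ has $t\lambda\le2\sqrt\omega$, and its block is independent of the function being averaged. There are at most $n$ uses for each $j$. Apply Lemma \ref{lem:mom} conditionally to each use. We obtain an event of probability at least $1-\delta_n-1/n$ on which all these bounds and the bounds of Condition P hold. This event depends only on the first half of the sample, and we work on it. Since $\|\Delta\|_2\le B\omega\le1/D$, Lemma \ref{lem:regular} applies at $\tilde\theta$. In particular, an estimated product with a vector $x$ has sup-norm error at most $Ct\lambda\|x\|_2$.

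Fix $j$ and drop it from the notation for $z^*$, $\nu$, $\eps$, $\tilde a$ and $\hat a$. Note that $\omega\le\eps\le2$ and
\begin{equation}\label{eq:zbound}
\|z^*\|_2\le D\|Hz^*\|_{(2\bl)}\le2D .
\end{equation}

{\bf Step 1.} We show that $\|\tilde a-a^*\|_2\le C\eps$. Consider the update with index $t$ in Step 2 of the algorithm, and let $x=z-z^*$ be the error before it. This vector is $2\bl$-sparse, and $u=\TT_{2\bl}(\tilde Hx+\xi)$, where $\xi$ is the sum of $\tilde Hz^*-b_j$ and the error of the first estimate. Therefore
$$
\|\xi\|_{(2\bl)}\le\nu+C\|\Delta\|_2+Ct\omega\|z\|_2\le Ct\eps+Ct\omega\|x\|_2 .
$$
The error $\zeta$ of the second estimate satisfies $\|\zeta\|_{(2\bl)}\le Ct\omega\|u\|_2\le Ct\omega(D\|x\|_2+\|\xi\|_{(2\bl)})$. Here $t\omega\le T_1\omega\le2\sqrt\omega$. By Lemmas \ref{lem:threshold} and \ref{lem:step}, the error $x^+$ after the update obeys
$$
\|x^+\|_2\le(1+\sqrt{2\kappa})\big(\rho_0\|x\|_2+2\|\xi\|_{(2\bl)}+\|\zeta\|_{(2\bl)}\big)\le\rho\|x\|_2+Ct\eps .
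$$
The last inequality holds with $\rho=1-\kappa$ for small $\omega$, because $(1+\sqrt{2\kappa})\rho_0=1-2\kappa$. The update with index $t$ is followed by $t-1$ others, so the final error is at most
$$
2D\rho^{T_1}+C\eps\sum_{t\ge1}t\rho^{t-1}\le CT_1^{-2}+C\eps\le C\eps .
$$

{\bf Step 2.} We analyze the calibration. Put $y=e_j-\tilde G'\tilde a$. By Step 1,
$$
\|y\|_{(l_2)}\le\nu+\|\tilde G-G\|\|a^*\|_2+\|\tilde G\|\|\tilde a-a^*\|_2\le C\eps,\qquad\|y_1-y\|_\infty\le C\lambda .
$$
Let $R_t=\|y_t\|_{(h_t)}$, so that $R_1\le C\eps$. Let $\xi_t$ and $\zeta_t$ be the errors of the two estimates in round $t$. For $t\le T_2$ we have $t^2h_t\le5l_2$, and hence, in turn,
$$
\|\xi_t\|_{(h_t)}\le C\omega R_t,\qquad\|d_t\|_2\le CR_t,\qquad\|\zeta_t\|_\infty\le Ct\lambda R_t,\qquad\|\zeta_t\|_{(h_t)}\le C\omega R_t .
$$
Since $y_{t+1}=v_t-\tilde G'd_t-\zeta_t$ and $h_{t+1}\le h_t$, Lemma \ref{lem:step} gives $R_{t+1}\le(\rho_0+C\omega)R_t\le\rho R_t$. Thus $R_t\le C\rho^t\eps$. Each $d_t$ is $l_2$-sparse and $\tilde a-a^*$ is $2l_1$-sparse, so
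\begin{equation}\label{eq:weights}
\|\hat a-a^*\|_2\le C\eps,\qquad\|\hat a-a^*\|_1\le C\sqrt{l_1}\eps,\qquad\|\hat a\|_2\le C,\qquad\|\hat a\|_1\le C\sqrt{l_1}.
\end{equation}
Summing the identities $\tilde G'd_t=v_t-y_{t+1}-\zeta_t$ gives
$$
e_j-\tilde G'\hat a=(y-y_1)+\sum_{t\le T_2}(y_t-v_t)+y_{T_2+1}+\sum_{t\le T_2}\zeta_t .
$$
An entry discarded by $\TT_{h_t}$ is no larger than any retained entry, so $\|y_t-v_t\|_\infty\le R_t/\sqrt{h_t}\le tR_t/\sqrt{l_2}$. Also $\|y_{T_2+1}\|_\infty\le C\rho^{T_2}\eps\le C\eps/\sqrt{l_2}$. Using $\lambda\le(\eps\wedge1)/\sqrt{l_2}$ and $\sum_tt\rho^t\le C$, we conclude that
\begin{equation}\label{eq:balance}
\|e_j-\tilde G'\hat a\|_\infty\le C\eps/\sqrt{l_2}.
\end{equation}

{\bf Step 3.} We bound the bias. Put $f(x)=\hat a'g(x,\tilde\theta)-a^{*\prime}g(x,\theta_0)$. With expectations conditional on the first half,
$$
\hat\theta_j-\theta_{0j}=-\frac2n\sum_{i>n/2}a^{*\prime}g(X_i,\theta_0)+\{\Delta_j-\hat a'g(\tilde\theta)\}-\frac2n\sum_{i>n/2}\{f(X_i)-\Ep f(X)\}.
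$$
Since $g(\tilde\theta)=\int_0^1G(\theta_0+t\Delta)\Delta\,dt$, Condition R gives $\|g(\tilde\theta)-\tilde G\Delta\|_2\le2B\|\Delta\|_2^2$. By \eqref{eq:weights} and \eqref{eq:balance},
$$
\sqrt n|\Delta_j-\hat a'g(\tilde\theta)|\le C\sqrt n\big(\eps s\lambda/\sqrt{l_2}+s\lambda^2\big)\le C\eps s\sqrt{L/l_2}.
$$

{\bf Step 4.} We bound the last sum, using
$$
f(x)=(\hat a-a^*)'g(x,\theta_0)+\int_0^1\hat a'G(x,\theta_0+t\Delta)\Delta\,dt .
$$
By Condition R and \eqref{eq:weights}, $\Ep f(X)^2\le C\eps^2$. Chebyshev's inequality, applied to each fold, proves (i).

Under T.1 the same formula gives $\|f(X)\|_{\psi_1}\le C\eps$. Lemma \ref{lem:bernstein} with $x=3L$ and a union bound over $j$ and the two folds prove (ii).

Under T.2, let $\mathcal X$ be the set on which the entries are bounded. All observations lie in $\mathcal X$ with probability at least $1-\delta_n$, and $\sqrt n|\Ep f1_{\mathcal X^c}|\le C\eps$ by the Cauchy--Schwarz inequality. On $\mathcal X$,
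$$
|f|\le(B/\omega)\big(\|\hat a-a^*\|_1+\|\hat a\|_1\|\Delta\|_1\big)\le C(\eps/\lambda+s).
$$
Lemma \ref{lem:bernstein} for $f1_{\mathcal X}$ with $x=3L$ gives the bound $C(\eps\sqrt L+sL/\sqrt n)$. Since $sL/\sqrt n\le\eps s\sqrt{L/l_2}$, the same union bound proves (ii).\qed

\medskip\noindent{\bf Proof of Corollary \ref{cor:sparse}.}
Since $Hz_{0j}=b_j$, we have $\nu_j\le DB\sqrt k\lambda\le1$ for small $c$, and $\sqrt l\lambda\le\eps_j\le C\sqrt l\lambda$. By the assumed approximation bounds, \eqref{eq:weights} also holds with $a_{0j}$ in place of $a_j^*$. Steps 3 and 4 above use $a_j^*$ only through \eqref{eq:weights}. Hence both conclusions of Theorem \ref{thm:linear} hold for the remainder in \eqref{eq:classical}.\qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:remainder}.}
All constants in this proof are universal.

{\bf Step 1.} We define the model. Let $\tau^2=(\log p)/(4n)$, so that $\lambda/5\le\tau\le\lambda$, and put
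$$
Q(\theta)=\frac{\tau^2}{\pi^2}\sum_{j=2}^p\{1-\cos(\pi\theta_j/\tau)\}.
$$
The gradient of $Q$ is $1$-Lipschitz and vanishes when $\theta_2,\dots,\theta_p\in\{0,\tau\}$. Partition $\{p+1,\dots,m\}$ into sets $K_1,\dots,K_p$ of size $p^3-1$. Let $X=(U_1,\dots,U_m,W_{p+1},\dots,W_m)$ be Gaussian with identity covariance, and let
$$
g_j(X,\theta)=U_j-\theta_j-1\{j=1\}Q(\theta)\quad(j\le p),\qquad g_i(X,\theta)=U_i-W_i\theta_j\quad(i\in K_j).
$$
The class $\mathcal P$ consists of the law $P_0$ with mean zero and two families. Means not specified below are zero.

\emph{First family.} Fix $s-1$ disjoint subsets of $\{2,\dots,p\}$ of a common size at least $p/(2s)$. Form $S$ by taking one index from each, and let $\Ep U_j=\tau$ for $j\in S$. Then $\theta_0=\tau1_S-2(s-1)\tau^2\pi^{-2}e_1$. Here and under $P_0$, $\Omega$ is diagonal with its first $p$ entries equal to one, $G=-(I_p,0)'$, and $z_{0j}=(-e_j,e_j)$.

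\emph{Second family.} In each $K_j$ fix $k-2$ disjoint subsets of a common size at least $p^3/(2k)$. Form $S_j$ by taking one index from each, and let $\Ep W_i=\tau$ for $i\in\bigcup_jS_j$. Then $\theta_0=0$, $\Omega=I_m$, and $G$ has orthogonal columns $-(e_j+\tau1_{S_j})$. With $\chi=(k-2)\tau^2\le1$, the vector $z_{0j}=(-e_j-\tau1_{S_j},\,e_j)/(1+\chi)$ has $k$ nonzero entries.

Under every law, $\Omega\succeq I_m$, $\|G\|\le\sqrt2$, $\|G(\theta)-G\|\le\|\theta-\theta_0\|_2$, and the first $p$ rows of $G$ form $-I_p$. For $\theta\in\mathcal N$ and unit $u,v$, the variables $u'g(X,\theta)$ and $u'G(X,\theta)v$ are Gaussian with bounded mean and variance. This gives Conditions R, I$(p)$ and T.1. Condition P holds with $\tilde\theta=0$.

{\bf Step 2.} We show that neither family can be distinguished from $P_0$. In each, one coordinate is shifted by $\tau$ in each of $N_0$ disjoint sets of size $M_0$, and $N_0/M_0\le2p^{-1/2}$. Let $\bar P$ be the uniform mixture of the laws of the sample over the family. Its likelihood ratio with respect to $P_0^n$ is a product of $N_0$ independent factors, so its second moment is
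$$
\big\{1+(e^{n\tau^2}-1)/M_0\big\}^{N_0}\le\exp(2p^{-1/4}).
$$
Hence the total variation distance between $\bar P$ and $P_0^n$ is at most $1/10$ for $n\ge n_0$.

{\bf Step 3.} Let $\hat\vartheta$ be any estimator of $\theta_0$. Let $\xi$ be $\sqrt n$ times the sample mean of $U$, and put $Y_j=\sqrt n\hat\vartheta_j-\xi_j$ for $j\le p$. Write the remainder as $r=Y+\Xi$. Under $P_0$, $\Xi=0$. In the first family,
$$
\Xi_1=2\sqrt n(s-1)\tau^2/\pi^2\ge csL/\sqrt n .
$$
In the second family, $\Xi_j=(\chi\xi_j-\tau\sum_{i\in S_j}\xi_i)/(1+\chi)$. These variables are independent centered Gaussians with variance $\chi/(1+\chi)\ge ckL/n$. Therefore each of the events $|\Xi_1|\ge c\sqrt{kL/n}$ and $\|\Xi\|_\infty\ge c\sqrt kL/\sqrt n$ has probability at least $9/10$.

Let $\phi(x)$ be either $|x_1|$ or $\|x\|_\infty$. If $\phi(\Xi)\ge2t$ with probability at least $9/10$ throughout a family, then
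$$
2\sup_{P\in\mathcal P}P(\phi(r)\ge t)\ge P_0^n(\phi(Y)\ge t)+\bar P(\phi(Y)<t)-\tfrac1{10}\ge\tfrac45 .
$$
Using whichever family gives the larger $t$ proves both claims.\qed

\section{Proofs for Section \ref{sec:efficiency}}

\noindent{\bf Proof of Theorem \ref{thm:levels}.}
Write $\bh_q=2^q\bl^0$ and $|x|_q=\|x\|_{(\bh_q)}$. Put $\beta=(1-\rho_0)/2$, $\rho_1=\rho_0+\beta<1$ and $M_0=\lceil\beta^{-2}\rceil$. We prove the following by induction on $t\ge0$. After removing at most $tM_0^t$ points, $[N]$ is a disjoint union of at most $M_0^t$ intervals, and each interval $\mathcal I$ carries a $t\bh_{\min\mathcal I}$-sparse vector $z$ such that
$$
|b_j-Hz|_q\le\rho_1^t\qquad\text{for all }q\in\mathcal I .
$$
For $t=0$, take $\mathcal I=[N]$ and $z=0$.

Given such a pair $(\mathcal I,z)$, put $x=b_j-Hz$. On $\mathcal I$ the function $q\mapsto|x|_q^2$ is nondecreasing, with values in $[0,\rho_1^{2t}]$. We can therefore cut $\mathcal I$ into at most $M_0$ intervals, on each of which it varies by at most $\beta^2\rho_1^{2t}$. For one such interval $[q_-,q_+]$, set
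$$
y=\TT_{\bh_{q_-}}x,\qquad d=\eta\,\TT_{\bh_{q_-}}(H'y).
$$
Lemma \ref{lem:step}, with $M=H'$ and $\xi=0$, gives $\|y-Hd\|_2\le\rho_0\rho_1^t$. If $q_-\le q<q_+$, then $\bh_{q_-}+\bh_q\le\bh_{q_+}$, so
$$
|x-y|_q^2=\|x\|_{(\bh_{q_-}+\bh_q)}^2-|x|_{q_-}^2\le|x|_{q_+}^2-|x|_{q_-}^2\le\beta^2\rho_1^{2t}.
$$
Consequently $|b_j-H(z+d)|_q\le\rho_1^{t+1}$, and $z+d$ is $(t+1)\bh_{q_-}$-sparse. We attach $z+d$ to $[q_-,q_+)$ and remove $q_+$. At most $M_0^{t+1}$ points are removed in this round, which completes the induction.

Stop at $T=\lceil\log\eps/\log\rho_1\rceil$. Suppose that $q$ and $q+1$ lie in the same interval $\mathcal I$ and that $q-\min\mathcal I\ge\log_2(T/\kappa)$. The vector carried by $\mathcal I$ is then $\kappa\bh_q$-sparse, and its residual has $\|\cdot\|_{(2\bh_q)}$ norm at most $\eps$. Hence $\nu_j(\bh_q)\le\eps$. The number of other $q$ is at most $M_0^T\{T+2+\log_2(T/\kappa)\}\le(2/\eps)^C$.\qed

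\medskip\noindent{\bf Proof of Proposition \ref{prop:variance}.}
Write $(a^*,\mu^*)=z_j^*$, $\nu=\nu_j(\bl)$, $V^*=a^{*\prime}\Omega a^*$ and
$$
w_1=\Omega a^*-G\mu^*,\qquad w_2=G'a^*-e_j .
$$
Then $\|w_1\|_{(2l_1)}\vee\|w_2\|_{(2l_2)}\le\nu$, and $\|z_j^*\|_2\le2D$ as in \eqref{eq:zbound}.

Let $|S|\le l_2$. Condition I provides a $Bl_2$-sparse vector $d$ with $(G'd)_S=-(w_2)_S$ and $\|d\|_2\le B\nu$. The vector $a^*+d$ is $l_1$-sparse and satisfies the constraint for $S$. Hence $\bar V_j(\bl)\le V^*+C\nu\le C$.

Conversely, take $S=\supp(\mu^*)$, and let $a$ attain $\min_{|J|\le l_1}V_j(J,S)$. By the upper bound, $\|a\|_2\le C$. Since $(G'a-e_j)'\mu^*=0$ and $a-a^*$ is $2l_1$-sparse,
$$
a'\Omega a-V^*\ge2(a-a^*)'\Omega a^*=2(a-a^*)'w_1-2w_2'\mu^*\ge-C\nu .
$$
Finally, the constraint for $S=\{j\}$ forces $\|a\|_2\ge1/B$, so $\bar V_j(\bl)\ge B^{-3}$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:general}.}
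By Theorem \ref{thm:levels}, $\Pr(\nu_j(\bl)>\eps)\le(2/\eps)^C/N\to0$ for each $\eps\in(0,1)$. Since $l_1=o(n/L)$ uniformly in $q$, we get $\eps_j\to_P0$. Condition on $q$. As $s\sqrt{L/l_2}\le1$, Theorem \ref{thm:linear}(i) gives $r_j=o_P(1)$. The summands in \eqref{eq:expansion} have bounded fourth moments. By Proposition \ref{prop:variance}, their variance is $\bar V_j(\bl)+o_P(1)$ and is bounded away from zero with probability tending to one. Lyapunov's theorem gives the normal limit.

Their empirical second moment is $\bar V_j(\bl)+o_P(1)$ by Chebyshev's inequality. In each fold, the function $f$ from the proof of Theorem \ref{thm:linear} has $\Ep f(X)^2\le C\eps_j^2$ with probability tending to one, so its empirical $L^2$ norm is $o_P(1)$ by Markov's inequality. The triangle inequality proves the claim about $\hat V_j$.\qed

\medskip\noindent{\bf Proof of Theorem \ref{thm:lam}.}
We keep the notation of the proof of Proposition \ref{prop:variance}. We have
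$$
e_j'\mu^*=a^{*\prime}G\mu^*-w_2'\mu^*=V^*-a^{*\prime}w_1-w_2'\mu^*=\bar V_j(\bl)+O(\nu).
$$
In particular, $\|\mu^*\|_2\ge B^{-3}/2$ for large $n$. Define
$$
\bar G=G+w_1\mu^{*\prime}/\|\mu^*\|_2^2,\qquad\text{so that}\qquad\bar G\mu^*=\Omega a^* .
$$
This matrix is $2B^3\nu$-close to $G$. Its norm is bounded in terms of $B$, because $\|w_1\|_2\le\|H\|\|z_j^*\|_2\le2D^2$. So the Gaussian model satisfies Condition R with a larger constant. The submatrices in Condition I$(2l_2)$ have at most $2Bl_2\le l_1$ rows, so that condition holds for $\bar G$ with constant $2B$ once $\nu$ is small.

Fix $R>1$ and consider $\theta_0=t\mu^*/\sqrt{nV^*}$ with $|t|\le R$. Then $\|\theta_0\|_1\le CR\sqrt{l_2/n}=o(s\lambda)$ and $\|\theta_0\|_2\le CR/\sqrt n=o(\sqrt s\lambda)$. These parameters thus lie in $\Theta_n(s)$ for large $n$. In this submodel $\Ep X=t\Omega a^*/\sqrt{nV^*}$, so
$$
\xi=(nV^*)^{-1/2}\sum_{i=1}^na^{*\prime}X_i\sim N(t,1)
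$$
is sufficient for $t$. Moreover $\sqrt n\theta_{0j}/\bar V_j(\bl)^{1/2}=\alpha_nt$ with $\alpha_n\to1$. Hence $\hat\vartheta$ yields a possibly randomized estimator $\hat t(\xi)$ such that the probability in the theorem equals $\Pr_t(|\hat t-t|>x/\alpha_n)$.

Average the complementary probability over $t\in[-R,R]$. The event $|\xi|>R+\sqrt R$ contributes at most $2(1-\Phi(\sqrt R))$. For each other value of $\xi$, the integral of the $N(t,1)$ density at $\xi$ over $\{t:|\hat t-t|\le x/\alpha_n\}$ is at most $2\Phi(x/\alpha_n)-1$. The average is therefore at most
$$
(1+R^{-1/2})\{2\Phi(x/\alpha_n)-1\}+2(1-\Phi(\sqrt R)).
$$
Let $n\to\infty$ and then $R\to\infty$.\qed

\end{document}
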